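\documentclass{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{algo}[theo]{Algorithm}
\newtheorem{rem}[theo]{Remark}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{hyp}[theo]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Idealized Adaptive Multilevel Splitting by counting words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Br\'ehier, Leli\`evre and Rousset proved that the idealized Adaptive Multilevel
Splitting estimator is unbiased, for any number $n$ of particles and any number
$k<n$ of particles killed per iteration. We prove this by counting. The labels
of the particles, listed in the order of their values, form a word. Possible
words of the same length are equally likely, and the estimator is the
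proportion of them which avoid a given letter. The same count gives the large
$n$ expansions of the variance and of the cost. We obtain them to one more
order than before, and correct two coefficients in the original preprint.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider a positive random variable $X$, a threshold $a>0$, and the problem of
estimating
\[
p=\PP(X\ge a).
\]
Direct Monte Carlo needs about $1/(\epsilon^2p)$ samples to reach a relative
error $\epsilon$, which is too many when the event is rare. The Adaptive
Multilevel Splitting (AMS) algorithm of C\'erou and Guyader~\cite{CG} instead
pushes $n$ particles towards $a$, by repeatedly replacing the $k$ lowest ones.
In the idealized case, the replacements are exact samples from the conditional
laws $\mathcal L(X\,|\,X>z)$. We work in this case, under the following
hypothesis.

\begin{hyp}\label{hyp}
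The law of $X$ has no atom in $(0,a)$, and $p>0$.
\end{hyp}

This is the weaker of the two continuity assumptions used by Br\'ehier,
Leli\`evre and Rousset~\cite{BLR}. Our main purpose is to give a simple proof
of their theorem \cite[Theorem~4.1]{BLR} on the output $\hat p^{n,k}$ of the
algorithm: for all $1\le k<n$ (see Theorem~\ref{th:unbiased}),
\begin{equation}\label{eq:intro1}
\boxed{\E[\hat p^{n,k}]=p.}
\end{equation}
We also treat their second result, the expansion of the cost $\mathbf C^{n,k}$,
defined as the relative variance times the mean number of samples. With
$t=-\log p$, for fixed $k$ and $n\to\infty$ (see Theorem~\ref{th:cost}),
\begin{equation}\label{eq:intro2}
\boxed{\mathbf C^{n,k}=t+t^2+\frac{t^2+t^3}{2n}+O\left(\frac1{n^2}\right).}
\end{equation}
The formula in \cite[Theorem~5.4]{BLR} has an additional term $(k-1)t/n$. That
term should not be there, as we explain in Remark~\ref{rem:correction}. We
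therefore compute the term of order $n^{-2}$ as well, and find that $k=1$ is
still the best choice when $p\le1/2$. (Numbering and corrections refer to the
2014 arXiv text of \cite{BLR}; we have not checked the formulas of the journal
version.)

We now describe earlier proofs of \eqref{eq:intro1}. For $k=1$ the number of
iterations is a Poisson variable, and everything is explicit: see Guyader,
Hengartner and Matzner-L{\o}ber~\cite{GHM}, the marked Poisson process of
Walter~\cite{W}, and the combinatorial analysis of Simonnet~\cite{S} in
discrete state spaces. For general $k$, the proof in \cite{BLR} first shows, by
induction and reduction to exponential variables, that the particles are
i.i.d.\ given the current level. It then derives an integral equation in the
starting level, and identifies its unique solution. The variance and the cost
are obtained from differential equations of order $k$, a method pursued in
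\cite{BGT,B}. A second proof, due to Br\'ehier, Gazeau, Gouden\`ege, Leli\`evre
and Rousset~\cite{BGGLR}, applies far beyond the idealized case. It also
propagates the conditional law of the particles through the iterations, and
concludes by stopping a martingale.

The proof given here does not use the conditional law of the particles. It
needs no exponential variables, no distribution of order statistics, no
integral equation and no martingale. We write down the probability of a whole
run, and read from it that
\begin{equation}\label{eq:RB}
\hat p^{n,k}=\PP(X_1^0\ge a\,|\,N),
\end{equation}
where $X_1^0$ is the initial value of the first particle and $N$ is the number
of samples which fall below $a$. Taking expectations gives \eqref{eq:intro1}.

Unbiased estimators given by a ratio of two path counts go back to Girshick,
Mosteller and Savage~\cite{GMS}, for sequential binomial sampling, and
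Blackwell~\cite{Bl} recognized them as conditional expectations. Our
observation, which we have not found in the literature, is that the AMS
estimator is of this kind. For the expansions we also use a birth process with
the periodic rates $n,n-1,\ldots,n-k+1$. These rates are familiar in nested
sampling, where the removal of a batch is treated as a sequence of single
removals; see \cite{FHS} and \cite[Appendix~D.2]{YKH}.

Section~\ref{sec:algo} recalls the algorithm, and Section~\ref{sec:unbiased}
proves unbiasedness. The expansions are stated in Section~\ref{sec:cost} and
proved in Section~\ref{sec:proofs}. No result from the works cited above is
used in the proofs.

\section{The algorithm and its well-posedness}\label{sec:algo}

Fix integers $1\le k<n$ and a starting level $x\in[0,a]$ with $\PP(X>x)>0$. The
quantity to be estimated is $P(x)=\PP(X\ge a\,|\,X>x)$.

\begin{algo}[Idealized AMS]
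Give the particles $1,\ldots,n$ independent values $X_1^0,\ldots,X_n^0$ with
law $\mathcal L(X\,|\,X>x)$. For $j=1,2,\ldots$, let $Z^j$ be the $k$-th
smallest of the $n$ current values.
\begin{itemize}
\item If $Z^j<a$, perform iteration $j$: kill the $k$ smallest values, and give
the particles which held them new values, drawn independently from
$\mathcal L(X\,|\,X>z)$ with $z=Z^j$.
\item If $Z^j\ge a$, stop. Let $J=j-1$ be the number of iterations performed and
$R\in\{0,\ldots,k-1\}$ the number of particles still below $a$. Return
\[
\hat p^{n,k}(x)=\left(1-\frac kn\right)^{J}\left(1-\frac Rn\right).
\]
\end{itemize}
\end{algo}

By Assumption~\ref{hyp}, the values drawn below $a$ are almost surely distinct,
so there is no ambiguity about which ones are killed. The algorithm stops
almost surely. Indeed, a value in $[a,\infty)$ is never killed, each iteration
produces a new such value with conditional probability at least $p$, and the
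run ends once there are $n-k+1$ of them.

If $x=a$, then $\hat p^{n,k}(x)=1=P(x)$. If $x<a$, starting from $x$ is the
same as starting from $0$ with the law of $X$ replaced by
$\mathcal L(X\,|\,X>x)$, which again satisfies Assumption~\ref{hyp}. In all
proofs we thus take $x=0$, and we write $\hat p^{n,k}=\hat p^{n,k}(0)$. We
denote by $\mu$ the law of $X$, and set $G(z)=\PP(X>z)$.

\section{The estimator is unbiased}\label{sec:unbiased}

\begin{theo}\label{th:unbiased}
Under Assumption~\ref{hyp}, for all $1\le k<n$ and every starting level $x$, we
have $\E[\hat p^{n,k}(x)]=P(x)$.
\end{theo}

\subsection{The word of a run}

List all the values below $a$ drawn during the run, killed or not, as
$y_1<\cdots<y_N$. Let $w_i\in\{1,\ldots,n\}$ be the particle which received
$y_i$. We call $w_1\cdots w_N$ the \emph{word} of the run.

New values always exceed those already killed. Hence the first iteration kills
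$y_1,\ldots,y_k$, the second one kills $y_{k+1},\ldots,y_{2k}$, and so on. In
particular,
\[
Z^l=y_{lk}\quad(1\le l\le J),\qquad N=kJ+R .
\]
Cut a word of length $m=kj+r$, where $0\le r<k$, into $j$ blocks of $k$ letters
and a final block of $r$ letters, possibly empty. Call it \emph{admissible} if
no block contains the same letter twice. The word of a run is admissible,
because the values in a block are held at the same time.

For example, if $n=3$ and $k=2$, the word $21|23|1$ says that particles $2$ and
$1$ are resampled first, then particles $2$ and $3$, after which only particle
$1$ is below $a$.

\begin{lemme}\label{lem:word}
All admissible words of length $m=kj+r$ have the same probability, namely
$p^nI_m$, where
\begin{equation}\label{eq:I}
I_m=p^{-r}\int_{0<y_1<\cdots<y_m<a}
\frac{\mu(dy_1)\cdots\mu(dy_m)}{G(y_k)^k\,G(y_{2k})^k\cdots G(y_{jk})^k},
\qquad I_0=1.
\end{equation}
\end{lemme}

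\noindent{\bf Proof of Lemma~\ref{lem:word}:}
Fix such a word. It prescribes the particles resampled at each iteration, and
the role of each of the $n+kj$ draws. If $w_i$ is the $s$-th occurrence of a
letter, then $y_i$ is the $s$-th draw of that particle. Each of the $n-r$
particles absent from the final block has one further draw, which lies in
$[a,\infty)$.

Conversely, any choice of $0<y_1<\cdots<y_m<a$ and of these $n-r$ further
values gives a run with this word. Indeed, by induction on $l$, just after
iteration $l$ each particle holds the value of its first occurrence after block
$l$, or its further value if there is no such occurrence. These values all
exceed $y_{lk}$, and the lowest ones are those of block $l+1$, since its
letters are distinct. For $l=j$ only $r<k$ of them are below $a$, and the run
stops.

With respect to $\mu$, an initial draw has density $1$, and each of the $k$
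draws of iteration $l$ has conditional density $1/G(y_{lk})$ on
$(y_{lk},\infty)$. Multiply these densities and integrate. The $n-r$ further
draws contribute $p^{n-r}$, and the others contribute the integral in
\eqref{eq:I}.
\qed

\subsection{Proof of Theorem~\ref{th:unbiased}}

By Lemma~\ref{lem:word}, given $N$ the word is uniformly distributed among the
admissible words of length $N=kJ+R$. Its blocks are therefore independent, each
being a uniform list of distinct letters. A list of $b$ distinct letters avoids
the letter $1$ with probability $1-b/n$, so
\[
\PP(\text{the word avoids the letter }1\,|\,N)
=\left(1-\frac kn\right)^J\left(1-\frac Rn\right)=\hat p^{n,k}.
\]
The word avoids the letter $1$ exactly when $X_1^0\ge a$. This proves
\eqref{eq:RB}, and $\E[\hat p^{n,k}]=\PP(X_1^0\ge a)=p$.
\qed

\section{Variance and cost: results}\label{sec:cost}

\subsection{The cost}

One run uses $n+kJ$ samples. To reach a relative error $\epsilon$, one averages
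$\Var(\hat p^{n,k}(x))/(\epsilon P(x))^2$ independent runs. The mean total
number of samples is then $\mathbf C^{n,k}(x)/\epsilon^2$, where, as in
\cite[Section~5.1]{BLR},
\[
\mathbf C^{n,k}(x)=\frac{\Var(\hat p^{n,k}(x))}{P(x)^2}\,\bigl(n+k\,\E[J]\bigr).
\]

\subsection{Expansions for large $n$}

Fix $k$ and $x$ with $P(x)<1$, and let $n\to\infty$. We set
\[
t=-\log P(x),\qquad \nu=n-\frac{k-1}2,\qquad \sigma^2=\frac{k^2-1}{12}.
\]
Thus $\nu$ and $\sigma^2$ are the mean and the variance of the $k$ numbers
$n,n-1,\ldots,n-k+1$. Implied constants depend only on $k$ and $t$.

\begin{propo}\label{prop:var}
The relative variance satisfies
\[
\frac{\Var(\hat p^{n,k}(x))}{P(x)^2}
=e^{t/\nu}-1+\frac{\sigma^2(2t-1)}{n^3}+O(n^{-4}).
\]
\end{propo}

\begin{propo}\label{prop:time}
The mean number of samples satisfies
\[
n+k\,\E[J]=\nu(1+t)-\frac{\sigma^2t}{n}+O(n^{-2}).
\]
\end{propo}

Multiplying these two expansions gives the cost.

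\begin{theo}\label{th:cost}
We have
\[
\mathbf C^{n,k}(x)=(1+t)\left(t+\frac{t^2}{2n}+\frac{t^3}{6n^2}\right)
+\frac{k-1}{12n^2}\Bigl(3t^2(1+t)+(k+1)(t^2+t-1)\Bigr)+O(n^{-3}).
\]
\end{theo}

Compare a fixed $k\ge2$ with $k=1$, for $n$ large. The choice $k=1$ always has
the smaller relative variance, by $(k-1)t/(2n^2)+O(n^{-3})$. It has the smaller
cost whenever $t^2+t\ge1$, in particular if $P(x)\le1/2$. It has the larger
cost if $P(x)$ is close enough to $1$.

\begin{rem}\label{rem:correction}\rm
These results differ from \cite[Propositions~5.2 and~5.3]{BLR} in two
coefficients. Both differences can be checked independently of our proofs.

First, Proposition~\ref{prop:var} gives $(t^2+(k-1)t)/2$ as the coefficient of
$n^{-2}$ in the relative variance, where \cite{BLR} has $(k-1)(t^2+t)/2$. For
$k=1$ the relative variance is known to be exactly $e^{t/n}-1$, which agrees
with the former.

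Second, Proposition~\ref{prop:time} gives
$T:=\E[J]+1=\nu t/k+(k+1)/(2k)+O(1/n)$, where \cite{BLR} has the constant
$(3k-1)/(2k)$. For $k=2$, the equation for $T$ in
\cite[Proposition~6.4]{BLR} reads $T''+(2n-1)T'=n(n-1)$, $T(0)=1$, $T'(0)=0$,
in the variable $t$. Its solution is
\[
T=1+\frac{n(n-1)}{2n-1}\,t-\frac{n(n-1)}{(2n-1)^2}\bigl(1-e^{-(2n-1)t}\bigr),
\]
so the constant is $3/4$ and not $5/4$. The cause is a sign in
\cite[Section~6.5]{BLR}: $1+Q'(0)/(kQ(0))$ should be $1-Q'(0)/(kQ(0))$. This
accounts exactly for the extra term $(k-1)t/n$ in \cite[Theorem~5.4]{BLR}.
\end{rem}

\section{Proof of the variance and cost expansions}\label{sec:proofs}

Recall that $x=0$, so that $p=e^{-t}$. For an integer $i\ge0$, let
$\bar\imath\in\{0,\ldots,k-1\}$ be its remainder modulo $k$, and set
\[
\lambda_i=n-\bar\imath,\qquad
A_\theta(m)=\prod_{i=0}^{m-1}(\theta-\bar\imath).
\]
There are $A_n(m)$ admissible words of length $m$, of which $A_{n-1}(m)$ avoid
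the letter $1$. Section~\ref{sec:unbiased} thus gives
\begin{equation}\label{eq:law}
\PP(N=m)=e^{-nt}A_n(m)I_m,\qquad
\hat p^{n,k}=\prod_{i<N}\left(1-\frac1{\lambda_i}\right).
\end{equation}
Since $I_m$ does not depend on $n$, we can let the number of particles vary, and
we shall give it real values. For $0\le r<k$ we write $\lambda_r=\nu+d_r$,
where $d_r=\frac{k-1}2-r$. Then $\sum_rd_r=0$ and $\sum_rd_r^2=k\sigma^2$.

\subsection{A real number of particles}

\begin{lemme}\label{lem:theta}
For every real $\theta>k-1$, the formula
$\PP_\theta(N=m)=e^{-\theta t}A_\theta(m)I_m$ defines a probability law. There
is $c=c(k,t)>0$ such that, as $\theta\to\infty$, the remainder $R$ of $N$
modulo $k$ satisfies
\[
\PP_\theta(R=r)=\pi_\theta(r)+O(e^{-c\theta}),
\]
where $\pi_\theta$ is the probability on $\{0,\ldots,k-1\}$ proportional to
$1/(\theta-r)$.
\end{lemme}

\noindent{\bf Proof of Lemma~\ref{lem:theta}:}
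By Assumption~\ref{hyp}, the nondecreasing map $y\mapsto s=-\log G(y)$ sends the
restriction of $\mu$ to $(0,a)$ to the measure $e^{-s}ds$ on $(0,t)$. After
this substitution, \eqref{eq:I} is the integral of
$\exp(rt-\sum_{i\le m}s_i+k\sum_{l\le j}s_{lk})$ over $0<s_1<\cdots<s_m<t$.
With $s_0=0$ and $s_{m+1}=t$, the exponent equals
$\sum_{i=0}^m\bar\imath\,(s_{i+1}-s_i)$. Hence
\[
e^{-\theta t}A_\theta(m)I_m=A_\theta(m)\int_{0<s_1<\cdots<s_m<t}
\ \prod_{i=0}^{m}e^{-(\theta-\bar\imath)(s_{i+1}-s_i)}\,ds_1\cdots ds_m .
\]
This is the probability that a birth process, started at $0$ and jumping from
$i$ to $i+1$ at rate $\theta-\bar\imath$, is at $m$ at time $t$. The rates are
bounded, so these probabilities sum to one.

Modulo $k$, this process is a Markov chain on a cycle, with invariant law
$\pi_\theta$. For $\theta\ge2k$ its rates lie in $[\theta/2,\theta]$, so all its
transition probabilities over a time $1/\theta$ are at least
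$\delta=e^{-1}2^{-k}/k!$. Each such time step therefore multiplies the total
variation distance to $\pi_\theta$ by at most $1-\delta$ (Doeblin's bound), and
the distance at time $t$ is at most $(1-\delta)^{\lfloor\theta t\rfloor}$.
\qed

\subsection{Proof of Proposition~\ref{prop:var}}

We look for $\theta=n-2+\gamma$ such that $A_\theta(N)/A_n(N)$ is nearly
$(\hat p^{n,k})^2$. Factor by factor,
\[
\frac{\theta-\bar\imath}{\lambda_i}=\left(1-\frac1{\lambda_i}\right)^2(1+u_i),
\qquad\text{where } u_i=\frac{\gamma\lambda_i-1}{(\lambda_i-1)^2}.
\]
All the $u_i$ lie in $(-1,0]$ for $\gamma=1/n$, and all are nonnegative for
$\gamma=1/(n-k+1)$. We can thus choose $\gamma$ between these two values so
that $\prod_{r<k}(1+u_r)=1$. The factors $1+u_i$ then cancel over each complete
block, and \eqref{eq:law} gives the exact formula
\begin{equation}\label{eq:second}
\E\bigl[(\hat p^{n,k})^2\bigr]
=\sum_{m\ge0}e^{-nt}A_\theta(m)I_m\prod_{i<m}(1+u_i)^{-1}
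=p^2e^{\gamma t}\,\E_\theta\Bigl[\,\prod_{i<R}(1+u_i)^{-1}\Bigr].
\end{equation}

It remains to expand the last two factors. The bounds on $\gamma$ give
$u_r=O(n^{-3})$, so $\sum_{r<k}\log(1+u_r)=0$ implies
$\sum_{r<k}u_r=O(n^{-6})$. Since $\gamma\lambda_r-1=(\gamma\nu-1)+\gamma d_r$
and $(\lambda_r-1)^{-2}=(\nu-1)^{-2}-2d_rn^{-3}+O(n^{-4})$, this reads
\[
(\gamma\nu-1)\sum_{r<k}\frac1{(\lambda_r-1)^2}
=-\gamma\sum_{r<k}\frac{d_r}{(\lambda_r-1)^2}+O(n^{-6})
=\frac{2k\sigma^2}{n^4}+O(n^{-5}).
\]
Consequently,
\[
\gamma=\frac1\nu+\frac{2\sigma^2}{n^3}+O(n^{-4}),\qquad
u_r=\frac{d_r}{n^3}+O(n^{-4}).
\]
Now $\sum_{i<r}d_i=r(k-r)/2$, whose average over $r\in\{0,\ldots,k-1\}$ is
$\sigma^2$. By Lemma~\ref{lem:theta}, $\PP_\theta(R=r)=1/k+O(1/n)$. The last
expectation in \eqref{eq:second} is therefore $1-\sigma^2/n^3+O(n^{-4})$, and
\[
p^{-2}\,\E\bigl[(\hat p^{n,k})^2\bigr]
=e^{t/\nu}+\frac{\sigma^2(2t-1)}{n^3}+O(n^{-4}).
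\]
By Theorem~\ref{th:unbiased}, subtracting $1$ gives the relative variance.
\qed

\subsection{Proof of Proposition~\ref{prop:time}}

By Lemma~\ref{lem:theta}, $\sum_mA_\theta(m)I_m=e^{\theta t}$ for all
$\theta>k-1$. Each term is a polynomial in $\theta-k+1$ with nonnegative
coefficients, so we may differentiate term by term. At $\theta=n$ we obtain
\[
t=\E\Bigl[\,\sum_{i<N}\frac1{\lambda_i}\Bigr]
=H_1\,\E[J]+\E\Bigl[\,\sum_{i<R}\frac1{\lambda_i}\Bigr],
\qquad\text{where } H_q=\sum_{r<k}\lambda_r^{-q}.
\]
Since $\pi_n(r)=1/(H_1\lambda_r)$, the last expectation is, up to $O(e^{-cn})$,
\[
\frac1{H_1}\sum_{0\le i<r<k}\frac1{\lambda_i\lambda_r}=\frac{H_1^2-H_2}{2H_1}.
\]
Expanding around $\nu$ gives
$H_1=\frac k\nu\bigl(1+\sigma^2n^{-2}+O(n^{-3})\bigr)$ and
$H_2=\frac k{\nu^2}\bigl(1+O(n^{-2})\bigr)$. Hence
\[
k\,\E[J]=\frac{kt}{H_1}-\frac k2+\frac{kH_2}{2H_1^2}+O(ne^{-cn})
=\nu t-\frac{\sigma^2t}n-\frac{k-1}2+O(n^{-2}),
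\]
and adding $n$ gives the result.
\qed

\end{document}
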